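# A One-Step Proof That Momentum Is Optimal for Stochastic Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper [1] shows that unmodified stochastic subgradient descent with momentum (SGDM) finds relaxed Goldstein stationary points of weakly convex functions at the optimal rate. Its proof unrolls the momentum over the whole trajectory and passes through eight lemmas. We prove the same theorem, with the same hypotheses and constants, in about a page. The idea is a nonsmooth substitute for the tracking error $\|m-\nabla f(w)\|^2$, which obeys the one-step recursion familiar from smooth optimization. Adding this recursion to the expansion of $\|m_t\|^2$ gives an inequality that telescopes. The same inequality yields the theorems of [1] for decaying and adaptive learning rates. It also shows that, for constant learning rates, a uniformly sampled iterate can replace the special output rule of [1].

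## 1 Introduction

We consider the problem of minimizing

$$f(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],\qquad w\in\mathbb R^d,$$

where the loss $\ell$ is nonnegative and Lipschitz, and $f$ is weakly convex but need not be smooth. Starting from $m_0=0$ and a fixed point $w_1$, SGDM draws independent samples $z_t\sim\mathcal D$, computes $\hat g_t=\hat g(w_t;z_t)\in\partial\ell(w_t;z_t)$, and sets

$$m_t=(1-\beta)m_{t-1}+\beta\hat g_t,\qquad w_{t+1}=w_t-\eta_tm_t. \tag{1}$$

The learning rate $\eta_t>0$ may depend on $z_1,\dots,z_t$. The main theorem of [1] implies that (1) finds a $(\mu,\epsilon)$-$L_2$-regularized stationary point with leading complexity $\mathcal O(\mu^{1/2}\epsilon^{-4})$, matching a lower bound given there.

### 1.1 Motivation

For smooth objectives, momentum has a short analysis. The error $\|m_t-\nabla f(w_t)\|^2$ contracts at each step, up to terms for movement and noise [16, Lemma 2]. One adds a multiple of this error to the objective and telescopes [9].

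Without smoothness there is no Lipschitz gradient to track. The analyses in [1; 2; 3; 18] therefore certify stationarity with a geometrically weighted distribution over all past iterates. Its mean subgradient and its spread are bounded separately and then summed over time. In [1], most of the proof is spent on the resulting double sums. We show that the short argument survives once the tracking error is suitably defined.

### 1.2 Our contribution

- **A tracking error for nonsmooth functions.** We measure how far the momentum is from an average of nearby subgradients (Definition 2). This quantity satisfies a recursion of the smooth type for every Lipschitz function, with $\sqrt\mu$ in the role of the smoothness constant (Lemma 1).
- **A short proof of the main theorem.** Theorem 1 is Theorem 1 of [1]. Its complete proof consists of Appendices A and B.1 and uses no result from [1].
- **Decaying and adaptive learning rates.** Theorems 2 and 3 of [1] follow from the same two one-step inequalities, again with their original constants.
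- **Uniform output.** Changing only the initial value of the potential gives a guarantee for a uniformly sampled iterate (Proposition 1).

The lower bound and the momentum-reset variant in [1] are separate results, which we do not revisit.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $\partial f$ for the Clarke subdifferential, whose values are convex sets, and $\Delta f(w):=f(w)-\inf f$. The function $f$ is $\rho$-weakly convex if

$$f(w)\ge f(w')+\langle g',w-w'\rangle-\tfrac\rho2\|w-w'\|^2\qquad\text{for all }w,w'\text{ and }g'\in\partial f(w').$$

Throughout,

$$\alpha:=1-\beta,\qquad \gamma:=1-\tfrac\beta2=\alpha+\tfrac\beta2,\qquad c_k:=1-\alpha^k.$$

Thus $c_0=0$ and $c_k=\alpha c_{k-1}+\beta$. We put $w_0:=w_1$, which agrees with (1) because $m_0=0$. The symbol $\mathbb E_t$ denotes expectation over $z_t$ given $z_1,\dots,z_{t-1}$.

### 2.2 The stationarity criterion and a tracking error

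The following criterion is due to [1], which adapts it from [18].

**Definition 1.** *For $\mu>0$, let*

$$\Phi(w):=\|\partial_{+\mu}f(w)\|^2:=\inf\left\{\|\mathbb E[h(x)]\|^2+\mu\,\mathbb E\|x-w\|^2\right\},$$

*where the infimum is over random points $x$ and selections $h(x)\in\partial f(x)$. The point $w$ is $(\mu,\epsilon)$-$L_2$-regularized stationary if $\Phi(w)\le\epsilon^2$.*

This asks whether some average of nearby subgradients is close to $0$. Our tracking error asks whether one is close to $m$.

**Definition 2 (Tracking error).** *A bundle of mass $c\in[0,1]$ is a finite family $(p_i,x_i,g_i)$ with $p_i>0$, $\sum_ip_i=c$ and $g_i\in\partial f(x_i)$. Let*

$$D_c(w,m):=\inf\Big\{2\Big\|m-\sum_ip_ig_i\Big\|^2+\mu\sum_ip_i\|x_i-w\|^2\Big\},$$

*where the infimum is over bundles of mass $c$.*

The only bundle of mass $0$ is empty, so $D_0(w,m)=2\|m\|^2$. Allowing mass below $1$ therefore lets the error start at zero when $m_0=0$. As an infimum of continuous functions, $D_c$ is Borel measurable.

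**Remark 1.** If $f$ is $\sqrt\mu$-smooth, then

$$\tfrac23\|m-\nabla f(w)\|^2\le D_1(w,m)\le2\|m-\nabla f(w)\|^2.$$

The upper bound uses the one-point bundle at $w$. The lower bound uses the triangle and Cauchy–Schwarz inequalities. This explains the name and is not needed below.

### 2.3 Key assumptions

The assumptions are those of [1].

**Assumption 1.** *Each $\ell(\cdot;z)$ is $G$-Lipschitz, and $f$ is $\rho$-weakly convex.*

**Assumption 2.** *For every $w$, the mean $g(w):=\mathbb E[\hat g(w;Z)]$ lies in $\partial f(w)$.*

**Assumption 3.** *The loss takes values in $[0,M]$.*

Assumption 1 gives $\|\hat g_t\|\le G$ and $\|m_t\|\le G$. Assumption 3 gives $\Delta f\le M$ and is needed only for varying learning rates.

## 3 Algorithm and analysis

### 3.1 SGDM with randomized output

The algorithm of [1] runs (1) for $T$ steps and returns $w_S$. The index $S$ is drawn independently of the samples by one of two rules.

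- **Option-I.** $\mathbb P(S=t)\propto c_t^2$ for $1\le t\le T$.
- **Option-II.** Given an integer $t_0\ge0$, draw a pair $(R,S)$ with $\mathbb P(R=r,S=t)\propto c_{t-r}^2$ for $t_0<r<t\le T$. This is the joint law of the two-stage rule in [1].

### 3.2 Results under constant learning rates

The main theorem reads as follows. It is proved in Appendix B.1.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold. Take $T\ge8$, $\beta\in[\frac4T,\frac12]$, $\eta_t\equiv\eta\le\frac1{2\rho}$ and $\mu\le\frac{\beta^2}{6\eta^2(1-\beta)}$. Under Option-I,*

$$\mathbb E\|\partial_{+\mu}f(w_S)\|^2\le\frac{8\Delta f(w_0)}{\eta T}+12\beta G^2 .$$

**Remark 2.** The choices $\eta=\mu^{-1/4}T^{-1/2}$ and $\beta=\sqrt6\,\mu^{1/4}T^{-1/2}$ are admissible once $T\ge(3+4\rho^2)\mu^{-1/2}+24\mu^{1/2}$. The bound then equals $(8\Delta f(w_0)+12\sqrt6G^2)\mu^{1/4}T^{-1/2}$, which gives the leading complexity $\mathcal O(\mu^{1/2}\epsilon^{-4})$.

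The weights $c_t^2$ arise from starting the tracking error at mass $0$. Starting at mass $1$ removes them, together with the condition $\beta\ge4/T$. See Appendix B.2.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Take $T\ge1$, $\beta\in(0,\frac12]$, and $\eta,\mu$ as in Theorem 1. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\partial_{+\mu}f(w_t)\|^2\le\frac{8\Delta f(w_0)}{\eta T}+6\beta G^2 .$$

### 3.3 Results under time-decaying learning rates

The next result is proved in Appendix B.4. Its bound is infinite if $t_0=0$.

**Theorem 2** ([1, Theorem 2]). *Let Assumptions 1–3 hold. Take $T\ge48$, $\beta\in[\frac{24}T,\frac12]$, $\eta_t=\eta/\sqrt{t+1}$ and $\mu\le\frac{\beta^2T}{6\eta^2(1-\beta)}$. If $t_0\le\frac T2-3$ and $\eta_{t_0}\le\frac1{2\rho}$, then under Option-II,*

$$\mathbb E\|\partial_{+\mu}f(w_S)\|^2\le\frac{25}T\left(\frac{3G^2}{\beta^2(t_0+1)}+\frac{6M}{\beta\eta\sqrt{t_0+1}}+6G^2\beta T\log\frac T{t_0}+\frac{5M\sqrt T}\eta\right).$$

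### 3.4 Results under adaptive learning rates

The version of AMSGrad [14] studied in [1] is (1) with $\beta=\beta_1$ and

$$v_t=(1-\beta_2)v_{t-1}+\beta_2\|\hat g_t\|^2,\quad \hat v_t=\max\Big\{\hat v_{t-1},\frac{v_t}{1-(1-\beta_2)^t}\Big\},\quad \eta_t=\frac{\eta}{(\sqrt{\hat v_t}+\varepsilon)\,c_t}. \tag{2}$$

Here $\beta_2\in(0,1)$, $v_0=0$, and $\hat v_0\in[0,G^2]$ is deterministic. Appendix B.5 proves the following.

**Theorem 3** ([1, Theorem 3]). *Let Assumptions 1–3 hold, with $\eta_t$ given by (2). Take $T\ge48$, $\beta_1\in[\frac{24}T,\frac12]$, $\varepsilon\ge G\sqrt{2\beta_2}$ and $\mu\le\frac{(G+\varepsilon)^2\beta_1^2}{6\eta^2(1-\beta_1)}$. If $t_0\le\frac T2-3$, $(1-\beta_1)^{t_0}\le0.05$, and $\eta_{t_0}\le\frac1{2\rho}$ almost surely, then under Option-II,*

$$\begin{aligned}\mathbb E\|\partial_{+\mu}f(w_S)\|^2\le(G+\varepsilon)^2\bigg[&\frac{84G^2}{T^2\beta_1^2(\hat v_0+\varepsilon^2)}+\frac{72M}{T(\sqrt{\hat v_0}+\varepsilon)\eta}\\&+\frac{96\beta_1}T\Big(\frac1{\beta_2}+\frac2{\beta_2}\log\frac2{\beta_2}+\frac{T-t_0}{1-\beta_2}\Big)\bigg].\end{aligned}$$

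### 3.5 Comparison with prior proofs

To our knowledge, [1] contains the only earlier proof of Theorem 1. It rests on Lemmas 1, 3–8 and 13 of that paper. Table 1 shows what becomes of their steps.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Size of the momentum | One-step bound, unrolled over the past (Lemma 3) | One-step bound only |
| Noise | Unrolled momentum and a martingale sum (Lemmas 4, 6) | Variance of one sample |
| Spread of the iterates | Multiple sums and derivatives of geometric series (Lemmas 5, 13) | Two-term Cauchy–Schwarz |
| Summation | Rearranged double sums (Lemmas 1, 8) | One telescoping sum |
| Normalization | Lemma 7 | The same one-line estimate |

*Table 1: The steps in the two proofs of Theorem 1.*

Several ingredients come from earlier work.

- Our Lemma 2 is the opening computation of [1, Lemma 3]. An inequality of this kind appears in Mai and Johansson [13, Lemma 3.1].
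- Our Lemma 1(b) is modeled on the smooth recursion of Wang, Fang and Liu [16, Lemma 2], which Guo et al. [9] applied to momentum methods.
- Repeating its bundle update from the empty bundle would produce the geometric weights of [18; 1], although we never need to expand them.
- For Theorems 2 and 3, we follow [1] in averaging over the starting time and in using a logarithmic estimate of the kind standard for Adam [7].

What we add is Definition 2, its recursion, and the potential built from them.

## 4 Further related work

Finite-time guarantees for Goldstein stationarity began with Zhang et al. [17]. Cutkosky et al. [5] obtained the optimal stochastic rate by a reduction to online learning. That reduction has been extended to randomly scaled SGDM [18], a variant of Adam [2] and schedule-free SGD [3], and has been derandomized for weakly convex objectives [10]. Liu's analysis of Adam [12] also uses the geometric distribution over past iterates. A different line of work measures stationarity through the Moreau envelope [6; 13].

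The tracking error has older relatives. Bundle methods aggregate subgradients and update a measure of their locality recursively [11]. Wang, Fang and Liu [16, Lemma 11 of the arXiv version] give one-step recursions for weighted distances to past query points, in a smooth compositional setting. Ruszczyński [15] uses the distance from an averaged subgradient to a subdifferential as a Lyapunov function in an asymptotic analysis.

## 5 Conclusion

Under $L_2$-regularized stationarity, SGDM on a weakly convex function can be analyzed as in the smooth case. The potential is a weighted sum of the objective gap, the squared momentum and a tracking error. Weak convexity enters once, to compare the objective at consecutive iterates.

**Open questions.** Our argument does not settle two questions raised in [1]: whether SGDM is optimal for unrelaxed Goldstein stationarity, and whether Theorems 2 and 3 need a bounded loss.

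## A Preliminary lemmas

Assumptions 1 and 2 are in force throughout the appendices.

**Lemma 1 (Tracking).** *Let $c\in[0,1]$.*

*(a) For all $w$ and $m$, we have $c^2\Phi(w)\le D_c(w,m)+2\|m\|^2$.*

*(b) For all $t\ge1$,*

$$\mathbb E_tD_{\alpha c+\beta}(w_t,m_t)\le\gamma\Big(D_c(w_{t-1},m_{t-1})+\frac{2\alpha\mu}\beta\|w_t-w_{t-1}\|^2\Big)+2\beta^2\,\mathbb E_t\|\hat g_t\|^2 .$$

*Proof.* Take any bundle of mass $c$ and put $h=\sum_ip_ig_i$.

(a) We may assume $c>0$. In Definition 1, draw $x_i$ with probability $p_i/c$. If a point is repeated, average its subgradients, which is allowed because $\partial f$ has convex values. This gives

$$c^2\Phi(w)\le\|h\|^2+\mu\sum_ip_i\|x_i-w\|^2.$$

Use $\|h\|^2\le2\|m-h\|^2+2\|m\|^2$ and take the infimum over bundles.

(b) Condition on $z_1,\dots,z_{t-1}$. Multiply every weight by $\alpha$ and append $(\beta,w_t,g(w_t))$. The new bundle has mass $\alpha c+\beta$, so

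$$D_{\alpha c+\beta}(w_t,m_t)\le2\big\|\alpha(m_{t-1}-h)+\beta(\hat g_t-g(w_t))\big\|^2+\mu\sum_ip_i\,\alpha\|x_i-w_t\|^2 .$$

The vector $\hat g_t-g(w_t)$ has mean zero, and $\alpha^2\le\gamma$. Hence the first term has mean at most $2\gamma\|m_{t-1}-h\|^2+2\beta^2\mathbb E_t\|\hat g_t\|^2$. For the second term, Cauchy–Schwarz with $\gamma=\alpha+\frac\beta2$ gives

$$\|x_i-w_t\|^2\le\gamma\Big(\frac1\alpha\|x_i-w_{t-1}\|^2+\frac2\beta\|w_t-w_{t-1}\|^2\Big).$$

Substitute, use $\sum_ip_i\le1$, and take the infimum over bundles. ∎

**Lemma 2 (Energy).** *If $\eta_{t-1}\le\frac1{2\rho}$, then*

$$\mathbb E_t\|m_t\|^2\le\gamma\alpha\|m_{t-1}\|^2+\frac{2\alpha\beta}{\eta_{t-1}}\big(f(w_{t-1})-f(w_t)\big)+\beta^2\,\mathbb E_t\|\hat g_t\|^2 .$$

*Proof.* Expanding the square,

$$\mathbb E_t\|m_t\|^2=\alpha^2\|m_{t-1}\|^2+2\alpha\beta\langle g(w_t),m_{t-1}\rangle+\beta^2\mathbb E_t\|\hat g_t\|^2.$$

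Since $w_{t-1}-w_t=\eta_{t-1}m_{t-1}$ and $\rho\eta_{t-1}\le\frac12$, weak convexity gives

$$\langle g(w_t),m_{t-1}\rangle\le\frac{f(w_{t-1})-f(w_t)}{\eta_{t-1}}+\frac14\|m_{t-1}\|^2.$$

Finally, $\alpha^2+\alpha\beta/2=\gamma\alpha$. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Put $e_t:=D_{c_t}(w_t,m_t)$. The condition on $\mu$ gives $\frac{2\alpha\mu}\beta\|w_t-w_{t-1}\|^2\le\frac\beta3\|m_{t-1}\|^2$. Since $\beta\le\frac12$,

$$\gamma\Big(\alpha+\frac\beta3\Big)=1-\beta-\frac{\beta(1-2\beta)}6\le1-\beta. \tag{3}$$

Adding Lemma 1(b) and Lemma 2 therefore yields

$$\mathbb E_t\big[e_t+\|m_t\|^2\big]\le\Big(1-\frac\beta2\Big)e_{t-1}+(1-\beta)\|m_{t-1}\|^2+\frac{2\alpha\beta}\eta\big(f(w_{t-1})-f(w_t)\big)+3\beta^2G^2 .$$

In terms of the potential $L_t:=\frac2\beta(e_t+\|m_t\|^2)+\frac{4\alpha}\eta\Delta f(w_t)$, this says

$$\mathbb E_tL_t\le L_{t-1}-\big(e_{t-1}+2\|m_{t-1}\|^2\big)+6\beta G^2 .$$

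Take expectations and sum over $t=1,\dots,T$. Using Lemma 1(a) and $L_T\ge e_T+2\|m_T\|^2$, we obtain

$$\sum_{t=1}^Tc_t^2\,\mathbb E\Phi(w_t)\le\sum_{t=1}^T\mathbb E\big[e_t+2\|m_t\|^2\big]\le L_0+6\beta G^2T. \tag{4}$$

Since $c_0=0$ and $m_0=0$, we have $e_0=0$ and $L_0\le4\Delta f(w_0)/\eta$. The theorem follows on dividing (4) by

$$\sum_{t=1}^Tc_t^2\ge\sum_{t=1}^T(1-2\alpha^t)\ge T-\frac2\beta\ge\frac T2.\qquad∎$$

### B.2 Proof of Proposition 1

The only properties of the masses used for (4) are $c_t\in[0,1]$ and $c_t=\alpha c_{t-1}+\beta$. So (4) also holds with every mass equal to $1$, in which case $e_0=D_1(w_0,0)$.

We bound $e_0$ by the penalization behind Ekeland's principle [8]. For $\lambda>0$, let $x$ minimize the continuous coercive function $f+\lambda\|\cdot-w_0\|$. Comparing with its value at $w_0$ gives $\|x-w_0\|\le\Delta f(w_0)/\lambda$.

At a minimizer of a sum of two Lipschitz functions, $0$ lies in the sum of their Clarke subdifferentials [4, Propositions 2.3.2 and 2.3.3]. Thus $\partial f(x)$ contains a vector of norm at most $\lambda$. The resulting one-point bundles give

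$$e_0\le\inf_{\lambda>0}\Big(2\lambda^2+\frac{\mu\,\Delta f(w_0)^2}{\lambda^2}\Big)=2\sqrt{2\mu}\,\Delta f(w_0)\le\frac{2\beta}\eta\Delta f(w_0),$$

where the last step uses $\mu\le\beta^2/(3\eta^2)$. Hence $L_0\le8\Delta f(w_0)/\eta$. Divide (4) by $T$. ∎

### B.3 A bound for non-increasing learning rates

Theorems 2 and 3 both follow from the next lemma.

**Lemma 3.** *Let Assumption 3 hold, and take $\beta\in[\frac{24}T,\frac12]$ and $t_0\le\frac T2-3$. Suppose that, for a constant $a>0$,*

$$\tfrac1{2\rho}\ge\eta_{t_0}\ge\dots\ge\eta_T\ge a\ \text{ almost surely},\qquad\mu\le\frac{\beta^2}{6\alpha a^2}.$$

*Put $\Sigma:=\sum_{t=t_0+1}^T\mathbb E[\eta_{t-1}^2\|\hat g_t\|^2]$. Under Option-II,*

$$\mathbb E\Phi(w_S)\le\frac1{a^2T^2}\,\mathbb E\Big[\frac{72G^2\eta_{t_0}^2}{\beta^2}+\frac{144M\eta_{t_0}}\beta+48M\sum_{t=t_0+1}^T\eta_t+39\beta T\,\Sigma\Big].$$

*Proof.* Write

$$s_t=\mathbb E[\eta_t^2\|m_t\|^2],\qquad F_t=\mathbb E[\eta_t\Delta f(w_t)],\qquad n_t=\mathbb E[\eta_{t-1}^2\|\hat g_t\|^2].$$

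Multiply Lemma 2 by $\eta_{t-1}^2$, which does not depend on $z_t$. Using $\eta_t\le\eta_{t-1}$ and $\Delta f\ge0$, we get

$$s_t\le\gamma\alpha s_{t-1}+2\alpha\beta(F_{t-1}-F_t)+\beta^2n_t\qquad(t_0<t\le T). \tag{5}$$

Fix $r$ with $t_0<r\le T$, and put $e_t=a^2\,\mathbb ED_{c_{t-r}}(w_t,m_t)$ for $t\ge r$. Then $e_r\le2s_r$, and for $t>r$ Lemma 1 gives

$$a^2c_{t-r}^2\,\mathbb E\Phi(w_t)\le e_t+2s_t,\qquad e_t\le\gamma\Big(e_{t-1}+\frac\beta3s_{t-1}\Big)+2\beta^2n_t .$$

Let $L_t=\frac2\beta(e_t+s_t)+4\alpha F_t$. Adding (5) to the second inequality and using (3) gives $L_t\le L_{t-1}-(e_{t-1}+2s_{t-1})+6\beta n_t$. Telescoping, with $L_T\ge e_T+2s_T$, yields

$$a^2\sum_{t=r+1}^Tc_{t-r}^2\,\mathbb E\Phi(w_t)\le\frac6\beta s_r+4F_r+6\beta\Sigma. \tag{6}$$

We now sum (6) over $r$. Put $N=T-t_0$, and let $A=\sum_{t_0<r<t\le T}c_{t-r}^2$ be the normalizer of Option-II. Summing (5) and using $\gamma\alpha\le1-\beta$ shows that $\sum_{r=t_0+1}^Ts_r\le s_{t_0}/\beta+2F_{t_0}+\beta\Sigma$. Therefore

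$$a^2A\,\mathbb E\Phi(w_S)\le\frac{6s_{t_0}}{\beta^2}+\frac{12F_{t_0}}\beta+4\sum_{r=t_0+1}^TF_r+6(1+\beta N)\Sigma .$$

Because $\frac2\beta\le\frac T{12}\le\frac{N-3}6$,

$$A\ge\sum_{r=t_0+1}^T\Big(T-r-\frac2\beta\Big)=N\Big(\frac{N-1}2-\frac2\beta\Big)\ge\frac{N^2}3\ge\frac{T^2}{12}.$$

Also $\beta N\ge12$, so $6(1+\beta N)/A\le19.5\beta/N\le39\beta/T$. It remains to insert $s_{t_0}\le G^2\,\mathbb E\eta_{t_0}^2$ and $F_t\le M\,\mathbb E\eta_t$. ∎

### B.4 Proof of Theorem 2

We may assume $t_0\ge1$. Apply Lemma 3 with $a=\eta/\sqrt{T+1}$. We have

$$\frac1{a^2T^2}\le\frac{25}{24\eta^2T},\qquad\sum_{t=t_0+1}^T\eta_t\le2\eta\sqrt T,\qquad\Sigma\le\eta^2G^2\log\frac T{t_0}.$$

Consequently,

$$\mathbb E\Phi(w_S)\le\frac{25}T\left(\frac{3G^2}{\beta^2(t_0+1)}+\frac{6M}{\beta\eta\sqrt{t_0+1}}+2G^2\beta T\log\frac T{t_0}+\frac{4M\sqrt T}\eta\right),$$

which is at most the stated bound. ∎

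### B.5 Proof of Theorem 3

By induction, $v_t\le(1-(1-\beta_2)^t)G^2$, so $\hat v_t\le G^2$. Both $\hat v_t$ and $c_t$ are non-decreasing. Hence Lemma 3 applies with $a=\eta/(G+\varepsilon)$.

For $t\ge t_0$ we have $c_t\ge0.95$ and $\hat v_t\ge\max\{\hat v_0,v_t\}$. Thus

$$\eta_t\le\frac\eta{0.95(\sqrt{\hat v_0}+\varepsilon)},\qquad\eta_t^2\le\frac{\eta^2}{0.9(v_t+\varepsilon^2)}. \tag{7}$$

To bound $\Sigma$, let $y_t=\beta_2\|\hat g_t\|^2/(v_{t-1}+\varepsilon^2)$. The condition on $\varepsilon$ gives $y_t\le\frac12$, so

$$\frac{v_t+\varepsilon^2}{v_{t-1}+\varepsilon^2}\ge1-\beta_2+y_t\ge(1-\beta_2)(1+y_t)\ge(1-\beta_2)\exp(y_t/2).$$

The product of the left-hand sides over $t_0<t\le T$ is at most $1+G^2/\varepsilon^2\le2/\beta_2$. Take logarithms and use $-\log(1-\beta_2)\le\beta_2/(1-\beta_2)$. Together with (7), this gives

$$\Sigma\le\frac{\eta^2}{0.9\beta_2}\sum_{t=t_0+1}^T\mathbb Ey_t\le\frac{2\eta^2}{0.9}\Big(\frac1{\beta_2}\log\frac2{\beta_2}+\frac{T-t_0}{1-\beta_2}\Big).$$

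Insert this bound and (7) into Lemma 3, and use $144/\beta_1\le6T$. The result is

$$\mathbb E\Phi(w_S)\le(G+\varepsilon)^2\left[\frac{80G^2}{T^2\beta_1^2(\hat v_0+\varepsilon^2)}+\frac{57M}{T(\sqrt{\hat v_0}+\varepsilon)\eta}+\frac{87\beta_1}T\Big(\frac1{\beta_2}\log\frac2{\beta_2}+\frac{T-t_0}{1-\beta_2}\Big)\right],$$

which is at most the stated bound. ∎
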